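# Nearly Optimal Sample Size for Strongly Consistent Bayesian Network Structure Learning, Given an Order or Strong Faithfulness

Claude

*Autonomous unpublished manuscript*

**Abstract:** How many examples does it take before a learned Bayesian network structure is correct and stays correct? We consider $N$ variables with a fixed number $\alpha$ of values, at most $k$ parents per node, and an information margin $\epsilon$. Either the order of the variables is known and faithfulness is not assumed, or the order is unknown and the network is strongly faithful. Put $m=\alpha^k$ and $\tau=\log(N/(k\delta))$. For $k\ge4$, $\epsilon\le ck^{-4}$ and error probability $\delta\le1/100$, the minimax number of examples is
$$\frac{\tau}{\epsilon}+\min\Big\{\frac{m^{6/7}\tau^{1/7}}{\epsilon^{8/7}},\ \frac{m^{7/8}\tau^{1/8}}{\epsilon}\Big\},$$
up to factors polynomial in $k$ and $\log(1/\epsilon)$. A strongly consistent estimator attains this rate. In the same range, every information criterion with a data-independent penalty needs at least order $m/\epsilon$ examples.

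## 1 Introduction

Consider recovering the graph of a Bayesian network (BN) from $n$ independent, fully observed examples $x^n$ (Cooper and Herskovits, 1992).

The variables $X^{(1)},\dots,X^{(N)}$ take values in $\{0,\dots,\alpha-1\}$, where $\alpha\ge2$, and $X^\pi$ denotes the subvector indexed by $\pi$. Their law is
$$P(x)=\prod_{j=1}^N P\big(x^{(j)}\mid x^{\pi_*^{(j)}}\big),\tag{1}$$
where the $\pi_*^{(j)}$ are the parent sets of a directed acyclic graph (DAG). Zero probabilities are permitted. Throughout, $1\le k<N$, $0<\epsilon\le1$ and $0<\delta<1$. The letters $C,c$ denote positive constants that depend only on $\alpha$ and may change from line to line.

Suzuki (2005) takes the order of the nodes as known. For each $j$, he selects the set $\pi\subseteq\{1,\dots,j-1\}$ that minimizes
$$H_j(\pi,x^n)+\frac{d_n}{2}(\alpha-1)\alpha^{|\pi|},\tag{2}$$
where $H_j$ is $n$ times the empirical conditional entropy of $X^{(j)}$ given $X^\pi$. The criteria of Akaike (1974), Rissanen (1978) and Schwarz (1978) have this form. He asks for the smallest $d_n$ that gives *strong consistency*, meaning that almost surely only finitely many estimates are wrong. He arrives at the $2\log\log n$ of Hannan and Quinn (1979).

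A small penalty is desirable because true links are then found sooner. The underlying question is therefore how soon *any* estimator can be right and remain right, and whether (2) achieves this. We study the question under each of two assumptions. The first uses Suzuki's divergence, which is a conditional mutual information:
$$D(\pi_*^{(j)}\|\pi):=I\big(X^{(j)};X^{\pi_*^{(j)}}\mid X^\pi\big).$$

**Assumption 1 (known order)** For each $j$, we have $\pi_*^{(j)}\subseteq\{1,\dots,j-1\}$ and $|\pi_*^{(j)}|\le k$. Every other set $\pi\subseteq\{1,\dots,j-1\}$ with $|\pi|\le|\pi_*^{(j)}|$ satisfies $D(\pi_*^{(j)}\|\pi)\ge\epsilon$.

**Assumption 2 (unknown order)** Each node has at most $k$ parents. If two nodes $j,j'$ are adjacent or share a neighbor, and a set $T$ of at most $k$ other nodes does not d-separate them, then $I(X^{(j)};X^{(j')}\mid X^T)\ge\epsilon$.

Assumption 1 only quantifies identifiability. For example, it allows a node that is a noisy parity of its parents. Assumption 2 is a discrete form of restricted strong faithfulness (Uhler et al., 2013). An estimate is *correct* if it equals the true DAG under Assumption 1, and if it is Markov equivalent to the true DAG under Assumption 2.

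For either assumption, let $n^*$ be the least $n$ at which some estimator, possibly randomized, is correct with probability at least $1-\delta$ on every network satisfying that assumption. Define
$$\Psi(m,\epsilon,t):=\frac t\epsilon+\min\Big\{\frac{m^{6/7}t^{1/7}}{\epsilon^{8/7}},\ \frac{m^{7/8}t^{1/8}}{\epsilon}\Big\},\qquad \tau:=\log\frac{N}{k\delta},\qquad \epsilon':=\frac{\epsilon}{\log(e/\epsilon)}.$$
Our main result is that, under either assumption, for $k\ge4$, $\epsilon\le ck^{-4}$ and $\delta\le1/100$,
$$c\,k^{-2/7}\,\Psi(\alpha^k,\epsilon,\tau)\ \le\ n^*\ \le\ C\,k\log^2(1/\epsilon)\,\Psi(\alpha^k,\epsilon,\tau).\tag{3}$$
The upper bound comes from a strongly consistent estimator that is not told $\epsilon$ (Theorem 3). In the same range, (2) needs $c\alpha^k/\epsilon$ examples however $d_n$ is chosen (Theorem 5).

For instance, let $\epsilon=k^{-5}$, $N\le2^k$, $\delta=1/100$ and $k\to\infty$. Then $n^*=\alpha^{(6/7+o(1))k}$. The exact structure can thus be found while almost every row of a $k$-parent table is still empty, and no criterion of the form (2) can guarantee this.

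Upper bounds for methods based on likelihood or entropy were given by Friedman and Yakhini (1996), Zuk et al. (2006), Brenner and Sontag (2013), and Gao and Aragam (2021). To our knowledge, none is polynomially smaller than the table size. The lower bounds of Ghoshal and Honorio (2017) have order $k\log N$. Gao, Wang and Aragam (2025) found the optimal rate for poly-forests by relating it to conditional independence testing.

The exponents $6/7$ and $7/8$ were discovered by Canonne et al. (2018) for a single conditional independence test at constant error probability. Seyfried et al. (2025) treat separation in mutual information. Wadhwa and Dong (2021) use such tests for structure learning under faithfulness, and Kim et al. (2024) show that the $G$-test is suboptimal. Fractional powers of $\log(1/\delta)$ appear for unconditional tests in Diakonikolas et al. (2021). Under Assumption 2, our contribution is the optimal dependence on $N$ and $\delta$, together with a lower bound for whole networks. That bound adapts the moment-matching construction of Canonne et al.

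Under Assumption 1, general conditional independence tests do not give this rate. A wrong set $\pi$ may be exposed only by a disjoint set $\rho$ of $k$ variables acting together. A general test of $X^{(j)}\perp X^\rho\mid X^\pi$ then needs at least order $\alpha^k$ examples, because a random function of $2k$ uniform variables looks like noise until two examples coincide.

The new step is to use the fact that one of the competing sets is the true one. We compare an example with two others that agree with it on $\pi$ and one that agrees with it on $\rho$. A suitable product of two differences has mean zero if $\pi$ is true, and its mean is a square if $\rho$ is true. No two examples need agree on $\pi\cup\rho$. Learning a test direction from separate data is an idea used by Lundborg et al. (2024), and comparing the responses of matched examples appears in Azadkia and Chatterjee (2021).

Section 2 bounds the two errors of this comparison. Section 3 proves strong consistency, and Section 4 proves the lower bounds. We use the inequalities of Hoeffding, Chernoff, Pinsker and Efron–Stein in their standard forms (Boucheron et al., 2013).

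## 2 Error probabilities

Suppose we have $n=2^i$ independent copies of $(A,B,Y)$, where $A$ and $B$ take finitely many values and $Y$ takes at most $\alpha$. For $t\ge1$, the following procedure decides whether $B$ *refutes* $A$ *at level* $t$.

Draw three independent Poisson numbers of mean $n/6$, and cut three consecutive samples of those sizes from the data. If the data run out, there is no refutation. Otherwise, do the following for each letter $y$ and each $\gamma\in\{1,2^{-1},\dots,2^{-i}\}$.

1. Give the label $1$ to each example with $Y=y$. Keep each other example independently with probability $\gamma$, and give it the label $0$.
2. Let $\hat f_a$ be the mean label of the examples with $A=a$ in the first sample. Let $\hat g_b$ be the mean label of those with $B=b$ in the second. Put $h(a,b):=\hat g_b-\hat f_a$ if both means exist, and $h(a,b):=0$ otherwise.
3. In the third sample, form disjoint pairs of examples with equal $A$, in order of appearance. Writing a pair as $(a,b,\ell),(a,b',\ell')$, where $\ell,\ell'$ are the labels, put
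$$Z:=\sum_{\rm pairs}(\ell-\ell')h(a,b),\qquad V:=\sum_{\rm pairs}h(a,b)^2 .$$

We say that $B$ refutes $A$ if $Z>\sqrt{2tV}$ for some $(y,\gamma)$.

In the proofs we extend the data to an infinite sequence, so that they never run out. This can only add refutations, and it changes the outcome with probability at most $e^{-n/6}$. For fixed $(y,\gamma)$, the three labeled samples are then independent Poisson samples with a common mean measure.

### 2.1 Error for adding extra links

**Theorem 1** *If $Y\perp B\mid A$, then $B$ refutes $A$ at level $t$ with probability at most $\alpha(i+1)e^{-t}$.*

*Proof of Theorem 1:* Fix $(y,\gamma)$. Step 1 looks only at $Y$, so the law of a label given $(A,B)$ depends only on $A$. Condition on the first two samples and on the values of $(A,B)$ in the third. The differences $\ell-\ell'$ are then independent, centered and bounded by $1$. Hoeffding's inequality gives $P(Z>\sqrt{2tV})\le e^{-t}$. Sum over $(y,\gamma)$. ∎

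### 2.2 Error for missing links

**Theorem 2** *Suppose that $A$ and $B$ each take at most $m$ values, that $Y\perp A\mid B$, and that $I(Y;B\mid A)\ge\epsilon$. If $n\ge C\Psi(m,\epsilon',t)$, then $B$ refutes $A$ at level $t$ with probability at least $1-6e^{-t}$.*

The proof uses two lemmas, both under the assumptions on $(A,B,Y)$ in the theorem.

Fix $(y,\gamma)$. Let $w(a,b)$ be the expected number of examples with $(A,B)=(a,b)$ in one labeled sample. Let $u_a=\sum_bw(a,b)$ and $v_b=\sum_aw(a,b)$, discarding values for which these vanish. Since $Y\perp A\mid B$, such an example has label $1$ with a probability $g_b$ that depends only on $b$. Put
$$f_a:=\sum_b\frac{w(a,b)}{u_a}g_b,\qquad r(a,b):=g_b-f_a,\qquad S:=\sum_{a,b}w(a,b)r(a,b)^2 .$$

**Lemma 1** *If $n\ge4\alpha/\epsilon$, then $S\ge cn\epsilon'$ for some $(y,\gamma)$ used by the procedure.*

*Proof:* Let $p=P(Y=y\mid B)$ and $\bar p=P(Y=y\mid A)=E[p\mid A]$, and put $\varphi=p\log(p/\bar p)-p+\bar p$. The sum of $E\varphi$ over $y$ equals $I(Y;B\mid A)$, so we can fix $y$ with $E\varphi\ge\epsilon/\alpha$.

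Write $p_\gamma=p+\gamma(1-p)$ and $\bar p_\gamma=\bar p+\gamma(1-\bar p)$. Then $w(a,b)=\frac n6P(a,b)p_\gamma$, $g=p/p_\gamma$ and $f=\bar p/\bar p_\gamma$. Hence $S=n\Delta_\gamma/6$, where
$$\Delta_\gamma:=E\,\frac{\gamma^2(p-\bar p)^2}{p_\gamma\,\bar p_\gamma^{\,2}}\ \ge\ EF(\gamma),\qquad F(\gamma):=\frac{\gamma^2(p-\bar p)^2}{(p+\gamma)(\bar p+\gamma)^2}.$$
Partial fractions give the identity
$$\varphi=\int_0^\infty F(\gamma)\,\frac{d\gamma}{\gamma}.$$
Let $L=\lceil\log_2(2\alpha/\epsilon)\rceil\le i$. We bound the expectation of the integral on three ranges.

- On $[1,\infty)$, we have $F(\gamma)\le(p-\bar p)^2/\gamma$. This range contributes at most $\Delta_1$.
- The function $F(\gamma)/\gamma^2$ is nonincreasing. So for $1\le l\le L$, the range $[2^{-l},2^{1-l}]$ contributes at most $\frac32\Delta_{2^{-l}}$.
- Since $(p-\bar p)^2/(p+\gamma)\le p+\bar p^2/\gamma$, we have $E[F(\gamma)\mid A]\le\gamma\bar p/(\bar p+\gamma)\le\gamma$. The range $(0,2^{-L}]$ therefore contributes at most $\epsilon/(2\alpha)$.

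It follows that $\Delta_{2^{-l}}\ge\epsilon/(3\alpha(L+1))$ for some $0\le l\le L$. ∎

**Lemma 2** *Let $M=\min(n,m)$. If*
$$S\min(1,S/m)^3\ge C\big(t+\sqrt{tM}\big),\tag{4}$$
*then $Z>\sqrt{2tV}$ with probability at least $1-5e^{-t}$.*

*Proof:* The number of pairs with $A=a$ is $K_a=\lfloor L_a/2\rfloor$, where $L_a$ is Poisson with mean $u_a$. Its mean is $\kappa_a=(2u_a-1+e^{-2u_a})/4$, so
$$u_a\min(1,u_a)/6\le\kappa_a\le u_a .$$
Define $\nu(a,b):=\kappa_aw(a,b)/u_a\le w(a,b)$, and write $\nu[\cdot]$ for summation against $\nu$.

Since $|r|\le1$, the values $a$ with $u_a<S/(4m)$ contribute at most $S/4$ to $S$. The same holds for the values $b$ with $v_b<S/(4m)$. Therefore
$$R_0:=\nu\big[\min(1,u_a)\min(1,v_b)\,r^2\big]\ \ge\ \frac S{12}\min\Big(1,\frac S{4m}\Big)^3.\tag{5}$$

*Step 1: the values that occur.* Let $I_a$ indicate that $a$ occurs in the first sample, and $J_b$ that $b$ occurs in the second. These indicators are independent. Put $R:=\nu[I_aJ_br^2]$.

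If $I$ is an indicator with mean $1-e^{-u}$, then
$$Ee^{-xI}\le e^{-x\min(1,u)/4}\qquad(0\le x\le u).\tag{6}$$
By convexity of the logarithm of the left side, it suffices to check $x=u$. There the left side is $1-(1-e^{-u})^2$. This is at most $e^{-u^2/4}$ for $u\le1$, and at most $2e^{-u}\le e^{-u/4}$ for $u\ge1$.

The coefficient of $I_a$ in $R$ is at most $u_a$, so we may apply (6) to the $I_a$ with the $J_b$ fixed. In the resulting exponent the coefficient of $J_b$ is at most $v_b$, so (6) applies again. We obtain $Ee^{-R}\le e^{-R_0/16}$. Thus, except with probability $e^{-t}$,
$$R\ge R_0/16-t.\tag{7}$$

*Step 2: the estimated means.* Let $\xi_a=\hat f_a-f_a$ and $\zeta_b=\hat g_b-g_b$, with value $0$ when the mean does not exist. Given all the indicators, these variables are independent, centered and bounded by $1$.

Let $L$ be the number of occurrences of $a$ in the first sample. For $0\le x\le1$, Hoeffding's inequality gives
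$$P(|\xi_a|\ge x\mid I_a=1)\le2E[e^{-2Lx^2}\mid L\ge1]\le2Ee^{-2Lx^2}\le2e^{-u_ax^2/2}.$$
The final bound holds trivially for $x>1$. Consequently, for all real $\theta$,
$$E[e^{\theta\xi_a}\mid I_a=1]\le e^{C\theta^2/u_a},\qquad E[e^{u_a\xi_a^2/4}\mid I_a=1]\le3.\tag{8}$$
The same holds for $\zeta_b$, with $v_b$ in place of $u_a$.

Since $h=I_aJ_b(r+\zeta_b-\xi_a)$, we can write
$$\nu[rh]=R+\sum_b x'_b\zeta_b-\sum_ax_a\xi_a,$$
where $x_a=\sum_b\nu I_aJ_br$ and $x'_b=\sum_a\nu I_aJ_br$. By Cauchy–Schwarz, $\sum_ax_a^2/u_a\le R$ and $\sum_b(x'_b)^2/v_b\le R$. Condition on the indicators and use the first bound in (8). Except with probability $e^{-t}$,
$$\nu[rh]\ge R-C\sqrt{tR}.\tag{9}$$

Next put $Q=\sum_au_a\xi_a^2+\sum_bv_b\zeta_b^2$. Each of $\sum_aEI_a$ and $\sum_bEJ_b$ is at most $M$, so the second bound in (8) gives $Ee^{Q/4}\le e^{4M}$. Except with probability $e^{-t}$,
$$\nu[h^2]\le3R+3Q\le C(R+M+t).\tag{10}$$

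*Step 3: the pairs.* We first show that
$$\log Ee^{\psi K_a}\le\kappa_a\psi+C\kappa_a\psi^2\qquad(|\psi|\le1).\tag{11}$$
If $u_a\le1$, use $e^{\psi K}\le1+\psi K+\psi^2K^2e^K$ together with $E[K_a^2e^{K_a}]\le Cu_a^2\le C\kappa_a$. If $u_a\ge1$, take an independent copy $(K_a',L_a')$. Since $|K_a-K_a'|\le|L_a-L_a'|$, Jensen's inequality gives
$$Ee^{\psi(K_a-\kappa_a)}\le E\cosh\big(\psi(L_a-L_a')\big)=e^{2u_a(\cosh\psi-1)}\le e^{12\kappa_a\psi^2}.$$

Now condition on $h$. Different values of $a$ contribute independently to $Z$. Given $K_a$, the terms $(\ell-\ell')h(a,b)$ are independent and bounded by $1$. Their mean is $\mu_a$ and their second moment is at most $\sigma_a^2$, where
$$\mu_a:=\sum_b\frac{w(a,b)}{u_a}\,r(a,b)h(a,b),\qquad\sigma_a^2:=\sum_b\frac{w(a,b)}{u_a}\,h(a,b)^2.$$
Note that $|\mu_a|\le\sigma_a\le1$.

For $|\theta|\le1/2$, the moment generating function of one term is at most $e^\psi$, where $\psi=\theta\mu_a+\theta^2\sigma_a^2$. Here $|\psi|\le2|\theta|\sigma_a\le1$, so (11) gives
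$$\log E[e^{\theta Z}\mid h]\le\theta\,\nu[rh]+C\theta^2\nu[h^2].$$
The same argument applied to the terms $h^2$ gives $\log E[e^{V/2}\mid h]\le C\nu[h^2]$. Except with probability $2e^{-t}$, we therefore have
$$Z\ge\nu[rh]-C\sqrt{t\,\nu[h^2]}-Ct,\qquad V\le C(\nu[h^2]+t).\tag{12}$$

Combining (9), (10) and (12),
$$Z-\sqrt{2tV}\ \ge\ R-C\sqrt{t(R+M+t)}\ \ge\ R/2-C(t+\sqrt{tM}).$$
By (5) and (7), this is positive when the constant in (4) is large enough. ∎

*Proof of Theorem 2:* Suppose $n\ge K\Psi(m,\epsilon',t)$ with $K\ge1$, and put $S_0=n\epsilon'$. We claim that
$$S_0\min(1,S_0/m)^3\ge K\max(t,\sqrt{tM}).\tag{13}$$
If $t\ge m$, this follows from $S_0\ge Kt$.

Let $t<m$. Since $n\ge t$, the maximum in (13) is $\sqrt{tM}$. Both terms in the minimum defining $\Psi$ are at least $\sqrt{mt}/\epsilon'$, so $S_0\ge K\sqrt{tM}$. Moreover, $n$ is at least $K$ times one of these two terms. Accordingly $S_0^8/m^6\ge K^7nt$ or $S_0^8/m^6\ge K^8mt$. In both cases $S_0^4/m^3\ge K\sqrt{tM}$, which proves (13).

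For large $K$, Lemma 1 applies and gives a pair $(y,\gamma)$ with $S\ge cS_0$. Then (13) implies (4), and also $e^{-n/6}\le e^{-t}$. Lemma 2 completes the proof. ∎

## 3 Strong Consistency of Structure Selection

Let $\binom N{\le s}$ be the number of sets of at most $s$ nodes, and put
$$t_{i,s}:=\log\Big\{8\alpha N^2\binom N{\le s}(i+1)^3/\delta\Big\}.$$
The estimate is computed once from the first $2^i$ examples, and is kept for all $n$ with $2^i\le n<2^{i+1}$.

**Known order.** For node $j$, take $Y=X^{(j)}$. Call $\pi\subseteq\{1,\dots,j-1\}$ *unrefuted* if there is no $\rho\subseteq\{1,\dots,j-1\}$ such that $X^\rho$ refutes $X^\pi$ at level $t_{i,|\rho|}$. Select an unrefuted set with the fewest elements, or any set if there is none. This rule uses neither $k$ nor $\epsilon$.

**Unknown order.** We use the procedure of Spirtes et al. (2000) with our test. For $j'<j$ and a set $T$ of at most $k$ other nodes, take $Y=X^{(j)}$. Accept $T$ if $X^{T\cup\{j'\}}$ does not refute $X^T$ at level $t_{i,k}$. Join $j$ and $j'$ if no $T$ is accepted, and otherwise record one accepted $T$. Declare a common neighbor of two nonadjacent nodes a collider if it is outside their recorded set. This rule uses $k$ but not $\epsilon$.

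**Theorem 3** *Under Assumption 1 or Assumption 2, the corresponding estimator has the following properties.*

1. *With probability at least $1-\delta$, it is correct simultaneously for all $n\ge3$ such that*
$$n\ge C\,\Psi\Big(\alpha^k,\ \epsilon',\ k\log\frac{eN}k+\log\frac1\delta+\log\log n\Big).\tag{14}$$
2. *It is strongly consistent.*

The term $\log\log n$ is still present. In (14), however, it is added to the cost of searching over parent sets, whereas in (2) it multiplies the number of parameters.

*Proof of Theorem 3:* Suppose some $n\in[2^i,2^{i+1})$ satisfies (14). Both $N$ and $\binom N{\le k}$ are at most $(eN/k)^k$. Hence $t_{i,k}$ is at most a constant times the last argument of $\Psi$ in (14). Theorem 2 therefore applies to $2^i$ examples, with $m=\alpha^{k+1}$, at every level $t_{i,s}$ with $s\le k$. We show that the $i$th estimate is wrong with probability at most $\delta/(2(i+1)^2)$.

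Under Assumption 1, (1) gives $X^{(j)}\perp X^\rho\mid X^{\pi_*^{(j)}}$ for every set $\rho$ of predecessors of $j$. By Theorem 1, the probability that some true parent set is refuted is at most
$$N\sum_{s=0}^{N-1}\binom Ns\alpha(i+1)e^{-t_{i,s}}\le\frac{\delta}{8(i+1)^2}.$$
Now let $s=|\pi_*^{(j)}|$, and let $\pi\ne\pi_*^{(j)}$ have at most $s$ elements. Theorem 2 applies with $A=X^\pi$ and $B=X^{\pi_*^{(j)}}$. So $\pi$ is unrefuted with probability at most $6e^{-t_{i,s}}$. The sum over $\pi$ and $j$ is at most $3\delta/(8(i+1)^2)$. Outside these events, each true parent set is the unique smallest unrefuted set.

Under Assumption 2, there are at most $N^2\binom N{\le k}$ tests. If $T$ d-separates the pair, Theorem 1 applies. If it does not, and the two nodes are adjacent or share a neighbor, Theorem 2 applies, since $A$ is a function of $B$. The probability that any of these tests errs is at most $3\delta/(8(i+1)^2)$.

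Suppose none errs. Two nonadjacent nodes are d-separated by the parents of one of them, so the skeleton is correct. If they share a neighbor, their recorded set d-separates them. It therefore omits that neighbor exactly when the neighbor is a collider. The skeleton and these colliders determine the equivalence class (Verma and Pearl, 1990).

Summing over $i$ proves the first statement. Since (14) holds for all large $n$, the Borel–Cantelli lemma proves the second. ∎

To obtain the upper bound in (3), take $n=\lceil Kk\log^2(1/\epsilon)\Psi(\alpha^k,\epsilon,\tau)\rceil$ with $K\ge16$. In the stated range, the last argument of $\Psi$ in (14) is at most $C(\log\log K)\,k\tau\log\log(1/\epsilon)$. Also,
$$\Psi(m,\epsilon/a,bt)\le a^{8/7}b\,\Psi(m,\epsilon,t)\qquad(a,b\ge1).$$
Thus (14) holds for a sufficiently large constant $K$.

Both estimators search exhaustively. If $k$ is supplied, the first may be restricted to $|\pi|,|\rho|\le k$ with the same proof, and both then perform $N^{O(k)}$ tests.

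## 4 The Smallest Number of Examples

In this section $k\ge4$, and $\epsilon\le ck^{-4}$ for a sufficiently small $c$. Call a network *admissible* if it satisfies both Assumption 1 and Assumption 2.

**Theorem 4** *Let $k\ge4$, $\epsilon\le ck^{-4}$ and $\delta\le1/100$. Suppose an estimator finds the skeleton of every admissible network from $n$ examples with probability at least $1-\delta$. Then*
$$n\ge c\,k^{-2/7}\,\Psi(\alpha^k,\epsilon,\tau).$$

**Theorem 5** *Let $k\ge4$, $\epsilon\le ck^{-4}$ and $n\le c\alpha^k/\epsilon$. Fix a family of DAGs and a real penalty for each of them. These may depend on $n,N,k,\epsilon$, but not on the data. Consider an estimator that minimizes $\sum_jH_j(\pi^{(j)},x^n)$ plus the penalty over this family. For some admissible network, with probability at least $1/3$, its output is not Markov equivalent to the true DAG.*

Theorem 4 completes the proof of (3). Theorem 5 covers (2) for every sequence $d_n$, but it does not cover penalties that depend on the data.

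### 4.1 A block with one undecided link

A *block* consists of $k+1$ consecutive variables: two flags $F_1,F_2$, a vector $W$ of $k-3$ variables, and two variables $U,Y$. The vector $W$ has $m:=\alpha^{k-3}$ values, which we call *cells*. The other four variables use only the letters $0$ and $1$. Put $q=1/(k+3)$ and $\beta=q^2/4$.

Let $\lambda$ be a measure on the values of $(W,U,Y)$, of total mass $|\lambda|\le\beta$. Define a measure $\tilde P_\lambda$ on the block as the sum of two parts.

- The *fixed part* gives mass $q$ to each of $k+3$ vectors: the zero vector, the $k+1$ unit vectors, and the vector with $U=Y=1$ and zeros elsewhere.
- The *flagged part* has $F_1=F_2=1$, and distributes $(W,U,Y)$ according to $\lambda$.

The law of the block is $P_\lambda=\tilde P_\lambda/(1+|\lambda|)$. Let $\iota(\lambda)$ be the sum, over the cells, of the $\lambda$-mass of the cell times the mutual information of $U$ and $Y$ within it.

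**Lemma 3** *Form a network from independent blocks, each with $\iota(\lambda)=0$ or $\iota(\lambda)\ge2\epsilon$, and let any remaining variables be constant. Within each block, link every variable to all later ones, but omit $U\to Y$ if $\iota(\lambda)=0$. The resulting network is admissible.*

*Proof:* In the fixed part, $U$ and $Y$ are independent given the other variables. Hence
$$I(U;Y\mid F_1,F_2,W)=\iota(\lambda)/(1+|\lambda|),$$
which is zero or at least $\epsilon$. In particular, (1) holds.

Take any other choice of two variables and a conditioning set $T$ within a block. Restrict $\tilde P_\lambda$ to $\{X^T=0\}$, and let $(s_{ab})$ be the $2\times2$ table recording whether each of the two variables is nonzero.

If the pair is not $\{U,Y\}$, then $s_{01}s_{10}\ge q^2$ and $s_{00}s_{11}\le2\beta=q^2/2$. If the pair is $\{U,Y\}$, then $T$ omits a further variable of the block. In that case $s_{00}s_{11}\ge2q^2$ and $s_{01}s_{10}\le(q+\beta)^2\le3q^2/2$.

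In both cases the determinant has absolute value at least $q^2/2$. Let $s\le2$ be the total mass of the table. The conditional covariance of the two indicators has absolute value at least $q^2/(2s^2)$, and $P_\lambda(X^T=0)\ge s/2$. By Pinsker's inequality, the conditional mutual information is at least $q^4/(4s^3)\ge q^4/32\ge\epsilon$.

Conditioning on other blocks has no effect, so Assumption 2 holds. A competing set $\pi$ in Assumption 1 omits some parent $j'$ of $j$. Then $D(\pi_*^{(j)}\|\pi)$ is at least the mutual information of $X^{(j)}$ and $X^{(j')}$ given all other predecessors of $j$. We have just shown that this is at least $\epsilon$. ∎

From now on we code $U$ and $Y$ as signs $\pm1$. Pinsker's inequality then gives $I(U;Y)\ge\frac12\mathrm{Cov}(U,Y)^2$.

We shall use two measures that put mass $\beta$ on the same single cell. Under $\lambda^0$, the signs are independent and fair. Under $\lambda^1$, they are fair with $E[UY]=2\sqrt{\epsilon/\beta}$. Bounding the Kullback divergence $\mathrm{KL}$ by the $\chi^2$ divergence, we get
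$$\iota(\lambda^0)=0,\qquad\iota(\lambda^1)\ge2\epsilon,\qquad\mathrm{KL}(P_{\lambda^1}\|P_{\lambda^0})\le4\epsilon.\tag{15}$$

### 4.2 Error for an arbitrary estimator

*Proof of Theorem 4:* Use $G=\lfloor N/(k+1)\rfloor$ blocks, and put $s=\log(G/\delta)$. Since $G\ge2N/(5k)$, we have $s\ge\tau/2$. Give each block an independent fair bit that decides whether $U\to Y$ is present.

Suppose the blocks yield independent observations, with law $Q_0$ or $Q_1$ according to the bit. The Bretagnolle–Huber inequality (Tsybakov, 2009) states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}(Q_1\|Q_0)}$. So all the bits are recovered with probability at most $\exp(-\frac G4e^{-\mathrm{KL}(Q_1\|Q_0)})$. Recovery with probability at least $1-3\delta$ therefore requires
$$\mathrm{KL}(Q_1\|Q_0)\ge s-\log16\ge s/3.\tag{16}$$

Applying this with (15) gives
$$n\ge s/(12\epsilon).\tag{17}$$
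If $m<12s$, then (17) proves the theorem. Assume now that $m\ge12s$, and put $M=\min(\beta n,m)$. By (17) and the bound on $\epsilon$, we have $M\ge12s$.

In each block, choose $\lambda$ at random, independently from cell to cell given the bit. With probability $\omega=M/(4m)$, a cell is *heavy*: it has mass $1/(2n)$, and the signs in it are independent and fair. Otherwise the cell is *light*: it has mass $2^{15}\epsilon/m$, and the signs have law
$$p_z(u,y)=\frac14\Big(1+\frac z8(u+y)+\frac{uy}{64}\Big).$$
If the bit is $0$, then $z$ is uniform on $\{-1,1\}$. If the bit is $1$, then $z$ equals $-2,0,2$ with probabilities $\frac18,\frac34,\frac18$. These two laws of $z$ have the same first three moments.

The covariance under $p_z$ is $(1-z^2)/64$. So the information in a light cell is zero for bit $0$, and at least $2^{-13}$ for bit $1$.

Except with probability $e^{-M/12}\le\delta/G$, a block has at most $M/2$ heavy cells. In that case $|\lambda|\le\beta/4+2^{15}\epsilon\le\beta$. Moreover, $\iota(\lambda)=0$ for bit $0$, and $\iota(\lambda)\ge2\epsilon$ for bit $1$. Thus Lemma 3 applies to the network except with probability $\delta$.

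Let the observation from each block be a Poisson sample with mean measure $2n\tilde P_\lambda$. It has fewer than $n$ points with probability at most $e^{-n/4}\le\delta/G$. Otherwise, $n$ of its points chosen at random without replacement are independent examples from $P_\lambda$. By joining the blocks and applying the estimator, we recover all the bits with probability at least $1-3\delta$. Hence (16) holds for these observations.

We now bound the divergence in (16). The expected count in a light cell is $x=2^{16}n\epsilon/m$. If $x>1$, then $n\ge cm/\epsilon$, and the theorem follows because $m\ge s$. Let $x\le1$.

The fixed part carries no information about the bit, and the cells are independent given the bit. In one cell, the count vector $\mathbf a\in\mathbb N^4$ has law $\omega h+(1-\omega)l_0$ or $\omega h+(1-\omega)l_1$, where
$$h(\mathbf a)=\frac{e^{-1}4^{-|\mathbf a|}}{\mathbf a!},\qquad l_b(\mathbf a)=\frac{e^{-x}x^{|\mathbf a|}}{\mathbf a!}\,E\Big[\prod_{u,y}p_z(u,y)^{a_{uy}}\ \Big|\ \text{bit}=b\Big].$$
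Here $|\mathbf a|=\sum a_{uy}$ and $\mathbf a!=\prod a_{uy}!$.

The product is a polynomial in $z$ of degree at most $|\mathbf a|$, so $l_0(\mathbf a)=l_1(\mathbf a)$ for $|\mathbf a|\le3$. Since $p_z\le1/2$, we always have $|l_1(\mathbf a)-l_0(\mathbf a)|\le(x/2)^{|\mathbf a|}/\mathbf a!$. The $\chi^2$ divergence for one cell is therefore at most
$$\sum_{|\mathbf a|\ge4}\frac{(l_1(\mathbf a)-l_0(\mathbf a))^2}{\omega h(\mathbf a)}\le\frac e\omega\sum_{d\ge4}\frac{(4x^2)^d}{d!}\le\frac{e^5x^8}\omega.$$
Summing over the cells gives $\mathrm{KL}(Q_1\|Q_0)\le4e^5m^2x^8/M$. By (16),
$$(n\epsilon)^8\ge c\,m^6s\min(\beta n,m).$$
Consequently
$$n\ge c\min\Big\{\frac{\beta^{1/7}m^{6/7}s^{1/7}}{\epsilon^{8/7}},\ \frac{m^{7/8}s^{1/8}}\epsilon\Big\}.$$
Since $\beta\ge ck^{-2}$, $m=\alpha^{k-3}$ and $s\ge\tau/2$, this and (17) prove the theorem. ∎

### 4.3 Error for information criteria

*Proof of Theorem 5:* Use one block. If $n\epsilon\le1/18$, then by (15) and Pinsker's inequality, the samples from $P_{\lambda^0}$ and $P_{\lambda^1}$ are within total variation distance $1/3$. Every estimator then errs with probability at least $1/3$ on one of them.

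Let $n\epsilon>1/18$, and put $M=\min(\lfloor\beta n\rfloor,m)$. Since $n\epsilon\le c\alpha^k$ and $\epsilon\le ck^{-4}$, we can make $M/(3+4n\epsilon)$ as large as we wish by taking $c$ small.

Define $\lambda^2$ by giving mass $1/n$ to each of $M-1$ *small* cells and the rest of the mass $\beta$ to one further cell. In all these cells the signs are independent and fair. By Lemma 3, both $P_{\lambda^1}$ and $P_{\lambda^2}$ give admissible networks, and only the first has the link $U\to Y$.

Let $\Gamma$ be the decrease in $\sum_jH_j$ obtained by adding this link. It is the sum, over the values of $(F_1,F_2,W)$, of the count times the empirical mutual information of $U$ and $Y$. All the summands are nonnegative.

If the family contains no DAG from one of the two equivalence classes, there is nothing to prove. Otherwise, recall that Markov equivalent DAGs have equal $\sum_jH_j$ (Chickering, 1995). So there is a number $\theta$, independent of the data, such that a correct answer requires $\Gamma\ge\theta$ under $\lambda^1$ and $\Gamma\le\theta$ under $\lambda^2$.

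The two measures have equal mass, so we can couple the two samples to have the same unflagged examples. Let $\Gamma_1$ and $\Gamma_2$ be the contributions of their flagged examples to $\Gamma$. If $\Gamma_2>\Gamma_1$, at least one of the two answers is wrong.

Under $\lambda^1$, let $n_0$ be the number of flagged examples, and let bars denote averages over them. Their empirical mutual information is at most the $\chi^2$ divergence of their empirical law from the uniform law. Hence
$$E\Gamma_1\le E\big[n_0(\overline U^{\,2}+\overline Y^{\,2}+\overline{UY}^{\,2})\big]\le3+4n\epsilon .$$
So $\Gamma_1\le6(3+4n\epsilon)$ with probability at least $5/6$.

Under $\lambda^2$, let $J$ count the small cells that contain exactly two flagged examples, differing in both $U$ and $Y$. Each such cell contributes $2\log2$, so $\Gamma_2\ge J$. With $p=1/((1+\beta)n)$,
$$EJ=\frac{M-1}4\binom n2p^2(1-p)^{n-2}\ge c_1M$$
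for an absolute constant $c_1>0$.

Resampling one example changes $J$ by at most $2$, and changes it with probability at most $2M/n$. The Efron–Stein inequality gives $\mathrm{Var}\,J\le4M$. For large $M$, we therefore have $J\ge c_1M/2$ with probability at least $5/6$.

For small $c$, it follows that $P(\Gamma_2>\Gamma_1)\ge2/3$. One of the two error probabilities is thus at least $1/3$. ∎
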